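# The Closed-Loop Spectral Radius Has No Spurious Local Minima Under Kimura's Condition, With Application to Derivative-Free Stabilization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this letter, we determine the dimensions for which the closed-loop spectral radius can have spurious local minima over output-feedback controllers. Consider a linear plant with $n$ states, $m$ independent inputs and $p$ independent outputs, and proper controllers with $q\ge0$ states. If $m+p+q>n$, we prove that every local minimizer is global, and that every controller is joined to nearly optimal ones by a path along which the spectral radius never increases. No genericity is assumed, and poles may be repeated. The condition is sharp: whenever $n\ge3$ and $m+p+q\le n$, some minimal plant that can be stabilized at order $q$ has an unstable local minimizer. As an application, for $m+p+q>n$ a comparison-based swarm search with arbitrarily small steps stabilizes every stabilizable and detectable plant from any initial controller. This requires noise-free rollout costs from a spanning set of initial states, and a sufficiently large horizon and restart radius. The expected number of evaluations has a nonexplicit bound independent of the horizon, although the costs explode with it.**

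***Index Terms*—Derivative-free optimization, exploding gradient, output feedback, pole placement, optimization landscape.**

## I. Introduction

Direct policy search tunes a controller from the costs of closed-loop experiments, without a model of the plant. Its theory usually starts from a stabilizing controller [2]. At a destabilizing one, the cost of a rollout grows exponentially with its length, and so, typically, does its gradient.

Al-Abri, Lin, Tao and Zhang [1] proposed to minimize this exploding cost directly with a derivative-free swarm. On the basis of simulations, they reported that the swarm finds the LQR gain of controllable systems even from an unstable start. Their analysis shows that the swarm aligns with the negative gradient. It leaves open a question that precedes any choice of algorithm: *does going downhill lead out of the unstable region?* For long rollouts, unstable controllers are ranked by their closed-loop spectral radius, so the question concerns the landscape of that function. We answer it for state feedback and for static and dynamic output feedback of every order.

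Existing guarantees for unstable starts avoid the question by changing the objective during the search. The authors of [3] anneal a discount factor, those of [4] use a receding horizon, and [5] carries discounting over to static output feedback. Landscape results for output feedback concern controllers that already stabilize. The full-order stabilizing set has at most two components [6], and it was recently shown that every local minimum of the full-order LQG cost is global [7]. For low-order controllers, local minimizers of the spectral abscissa are known to occur at repeated poles [8], [9]. Static stabilization with bounds on the gains is NP-hard [10].

The closest positive result is algebraic. Kimura [11] proved that a minimal plant with $m+p>n$ admits almost arbitrary pole placement by static feedback; see also Davison and Wang [12]. For generic plants, $mp>n$ suffices [13]. These theorems produce a good gain somewhere, but they do not say that a given gain can be improved by a small change. That conclusion would follow if the map from gains to characteristic polynomials were open. Section VI shows that it need not be, even under Kimura's condition.

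This letter makes four contributions, the first three under the condition $m+p+q>n$:

**i)** For a minimal plant, if the closed-loop poles lie in a closed disc or half-plane symmetric about the real axis, then an arbitrarily small change of the controller moves all of them into its interior (Theorem 1).

**ii)** For every plant, the spectral radius has no spurious local minima, and nonincreasing paths approach its infimum from every controller (Theorem 2).

**iii)** For every stabilizable and detectable plant, a swarm search on one fixed, undiscounted, noise-free rollout cost finds a stabilizing controller, provided the initial states span and the horizon and restart radius are large enough (Theorem 3).

**iv)** For $n\ge3$, unstable local minima occur for every choice of dimensions that violates the condition (Theorem 4).

## II. Problem Formulation

Consider the plant and controller

$$
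x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad
\begin{bmatrix}u_t\\ \eta_{t+1}\end{bmatrix}=K\begin{bmatrix}y_t\\ \eta_t\end{bmatrix},
\tag{1}
$$

where $x_t\in\mathbb R^n$ and $\eta_t\in\mathbb R^q$. The matrix $B$ has full column rank $m\ge1$, and $C$ has full row rank $p\ge1$. The variable $K$ ranges over $\mathbb R^{(m+q)\times(p+q)}$, with the Frobenius norm. The closed-loop state $\xi_t=(x_t,\eta_t)$ obeys $\xi_{t+1}=F(K)\xi_t$, where

$$
F(K)=\hat A+\hat BK\hat C,\quad \hat A=\operatorname{diag}(A,0),\quad \hat B=\operatorname{diag}(B,I_q),\quad \hat C=\operatorname{diag}(C,I_q).
\tag{2}
$$

Let $\rho(K)$ be the spectral radius of $F(K)$. Let $\rho_*$ be the largest modulus of an uncontrollable or unobservable eigenvalue of the plant, with $\rho_*=0$ if the plant is minimal. Then $\rho(K)\ge\rho_*$ for all $K$. The plant is stabilizable and detectable exactly when $\rho_*<1$.

*Assumption 1 (Kimura's condition):* $m+p+q>n$.

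This holds for state feedback and for static output feedback with $m+p>n$. It holds for every plant once $q\ge n-1$.

The search has access only to the rollout cost

$$
z_T(K)=\sum_{\xi_0\in\Xi}\Big(\sum_{t=0}^{T}\xi_t^\top Q\xi_t+\sum_{t=0}^{T-1}u_t^\top Ru_t\Big).
\tag{3}
$$

Here $\Xi$ is a fixed finite set spanning $\mathbb R^{n+q}$, $R\succeq0$, and $Q\succeq\gamma\hat C^\top\hat C$ for some $\gamma>0$. Thus the cost may be formed from measured signals alone. For $C=I$ and $q=0$, it is the cost of [1, eq. (26)] summed over $\Xi$.

## III. The Anchored Swarm Search Algorithm

As in [1], the best agent stays in place while the others explore. We use only comparisons of costs, so their size is irrelevant. The agents are sampled around the anchor, as in classical random search [14].

**Algorithm 1** Anchored Swarm Search

> **Input:** initial controller $K_0$, number of agents $M$, step radius $\delta$, restart radius $L$, horizon $T$.
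>
> Set $K=K_0$ and repeat:
> 1. Draw $M$ agents independently and uniformly from the ball of radius $\delta$ around $K$.
> 2. Replace $K$ by a point of least cost $z_T$ among $K$ and the agents.
> 3. If $\|K\|>L$, reset $K=K_0$.
>
> The *record* is the controller of least cost evaluated so far.

*Remark 1:* A search that can jump anywhere eventually hits any open set. Algorithm 1 takes arbitrarily short steps, accepts only improvements, and always restarts from the same point. Its success therefore depends on the landscape. We make no convergence claim for the PCA-based update of [1].

## IV. The Motion of the Closed-Loop Poles

In this section, we describe feedback without coordinates and derive three lemmas.

A *system* is a triple $S=(F,\mathcal B,\mathcal N)$, where $F$ is a linear map on a finite-dimensional real space $\mathcal X$ and $\mathcal B,\mathcal N$ are subspaces. A *feedback* is a real linear map $\Delta$ with $\Delta\mathcal X\subset\mathcal B$ and $\Delta\mathcal N=0$. It replaces $F$ by $F+\Delta$. The *index* of $S$ is

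$$
\iota(S)=\dim\mathcal B-\dim\mathcal N .
\tag{4}
$$

For (2), take $\mathcal B=\operatorname{im}\hat B$ and $\mathcal N=\ker\hat C$. Feedbacks then correspond to changes of $K$, and $\iota=m+p+q-n$. Assumption 1 says that $\iota\ge1$.

A system is *controllable* if no proper $F$-invariant subspace contains $\mathcal B$. It is *observable* if no nonzero invariant subspace lies in $\mathcal N$, and *minimal* if both properties hold. Feedback preserves these properties. The *dual* system $(F^\top,\mathcal N^\perp,\mathcal B^\perp)$ has the same index and exchanges them.

We write elements of annihilators as rows, and complexify subspaces when needed. A *transfer function* of $S$ is a function $c(sI-F)^{-1}b$ with complex $b\in\mathcal B$ and $c\in\mathcal N^\perp$.

An invariant subspace $W$ defines a restriction and a quotient,

$$
S|W=(F_W,\ \mathcal B\cap W,\ \mathcal N\cap W),\qquad
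S/W=\big(F_{\mathcal X/W},\ (\mathcal B+W)/W,\ (\mathcal N+W)/W\big).
$$

The *minimal part* $S_{\min}$ is obtained by restricting to the reachable subspace $\sum_iF^i\mathcal B$ and then factoring out the unobservable subspace. The eigenvalues discarded are the uncontrollable or unobservable ones.

*Lemma 1:* The following hold.

(a) $\iota(S)=\iota(S|W)+\iota(S/W)$.

(b) $\iota(S_{\min})\ge\iota(S)$. In particular, $S_{\min}$ has a nonzero state space if $\iota(S)\ge1$.

(c) Feedbacks of $S|W$, $S/W$ or $S_{\min}$ lift linearly to feedbacks of $S$ that induce them and leave the remaining eigenvalues of $F$ unchanged.

(d) Every transfer function of $S_{\min}$ is a transfer function of $S$.

*Proof:* Part (a) is a dimension count. For (b), restriction to the reachable subspace keeps $\mathcal B$ and can only shrink $\mathcal N$. Factoring out $W\subset\mathcal N$ lowers $\dim\mathcal N$ by $\dim W$ and $\dim\mathcal B$ by at most $\dim W$.

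For (c), a feedback of $S|W$ extends to a map $\mathcal X\to\mathcal B\cap W$ that vanishes on $\mathcal N$. This map keeps $W$ invariant and does not change $F_{\mathcal X/W}$. A feedback of $S/W$ lifts to a map $\mathcal X\to\mathcal B$ that vanishes on $\mathcal N+W$, and so does not change $F_W$. Composing the two lifts handles $S_{\min}$. Lifting $b$ and extending $c$ in the same way gives (d). ■

Now let $\mathcal X=U\oplus V$, where $U$ and $V$ are real or complex spectral subspaces of $F$ for disjoint sets of eigenvalues. Let $\Pi$ be the projection onto $U$ along $V$. For small $\Delta$, let $U(\Delta)$ be the spectral subspace of $F+\Delta$ that continues $U$.

*Lemma 2:* Let $\mathcal B_0\subset\mathcal B$ be a real subspace. Suppose that $\dim(\mathcal N\cap U(\Delta))\ge\dim(\mathcal N\cap U)$ for all small feedbacks $\Delta$ with range in $\mathcal B_0$. For complex $b\in\mathcal B_0$ and $c\in(\mathcal N+U)^\perp$, put $g(s)=c(sI-F)^{-1}b$. Then $g$ is analytic on the spectrum of $F_U$, and

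$$
g(F_U)(\mathcal N\cap U)\subset\mathcal N\cap U .
\tag{5}
$$

*Proof:* Put $b_V=(I-\Pi)b$. Since $c$ annihilates $U$, we have $g(s)=c(sI-F_V)^{-1}b_V$, which gives the analyticity. By linearity, we may take $b$ real.

Fix a real $c'\in\mathcal N^\perp$. The subspace $U(\epsilon bc')$ is the graph of a map $Y_\epsilon:U\to V$ that is smooth in $\epsilon$, with $Y_0=0$. Differentiating its invariance at $\epsilon=0$ gives $\dot YF_U-F_V\dot Y=b_V\,c'|_U$. Hence

$$
\dot Y=\frac1{2\pi i}\oint(sI-F_V)^{-1}b_V\,c'(sI-F_U)^{-1}\,ds,
\tag{6}
$$

where the contour encloses only the spectrum of $F_U$.

By the hypothesis and upper semicontinuity, $\mathcal N\cap U(\epsilon bc')$ has constant dimension for small $\epsilon$. Any $\kappa\in\mathcal N\cap U$ therefore extends to a smooth family $\kappa_\epsilon\in U$ with $\kappa_\epsilon+Y_\epsilon\kappa_\epsilon\in\mathcal N$. Applying $c$ gives $cY_\epsilon\kappa_\epsilon=0$. Differentiating and using (6), we obtain

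$$
0=c\dot Y\kappa=c'g(F_U)\kappa .
$$

As $c'\in\mathcal N^\perp$ was arbitrary, $g(F_U)\kappa\in\mathcal N$. ■

Two subspaces are *transversal* if their intersection is zero or their sum is $\mathcal X$. A system is *in general position* if its eigenvalues are simple and every complex invariant subspace is transversal to both $\mathcal B$ and $\mathcal N$.

*Lemma 3:* Let $S$ be minimal with $\iota(S)\ge1$. The feedbacks that put $S$ in general position are dense. In general position, $1/(s-\mu)$ is a transfer function for every eigenvalue $\mu$.

*Proof:* The density of simple spectra is classical [15], and we recall a short argument. Write feedbacks in bases of $\mathcal B$ and $\mathcal N^\perp$. The characteristic polynomial has degree at most one in each coordinate. If its discriminant vanished identically, it would have a repeated polynomial factor, necessarily independent of these coordinates. Some $\lambda$ would then be an eigenvalue for every feedback, including complex ones.

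Choose $\Delta$ to maximize the rank of $\lambda I-F-\Delta$. Minimality gives $b\in\mathcal B$ outside the range of this matrix and $c\in\mathcal N^\perp$ not vanishing on its kernel. Adding $bc$ raises the rank, a contradiction.

Consider now a small ball of feedbacks on which the eigenvalues are simple and continuously labeled. The finitely many dimensions $\dim(\mathcal N\cap U)$ and $\dim(\mathcal B\cap U)$, with $U$ invariant, are upper semicontinuous. Move to a point of the ball that minimizes their sum. There they are all locally constant, so Lemma 2 applies to the system and its dual with all inputs allowed. We show that this point is in general position.

Suppose $U$ is not transversal to $\mathcal N$. Choose a nonzero $\kappa\in\mathcal N\cap U$ with minimal support in the eigenvector basis. By observability, this support contains two eigenvalues $\lambda_1\ne\lambda_2$. For $g$ as in Lemma 2, the vector $g(F_U)\kappa-g(\lambda_1)\kappa$ lies in $\mathcal N\cap U$ and has smaller support. It therefore vanishes, and $g(\lambda_1)=g(\lambda_2)$. By the resolvent identity,

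$$
c\mapsto c(\lambda_1I-F_V)^{-1}(\lambda_2I-F_V)^{-1}(I-\Pi)
$$

maps $(\mathcal N+U)^\perp$ injectively into $(\mathcal B+U)^\perp$. Consequently,

$$
\mathcal B+U\ne\mathcal X\qquad\text{and}\qquad \iota(S/U)\le0 .
\tag{7}
$$

Lemma 1(a) now gives $\iota(S|U)\ge1$, so $\mathcal B\cap U\ne0$. Thus $U$ is not transversal to $\mathcal B$ either. Applying (7) to the dual system and $U^\perp$ yields $\iota(S|U)\le0$, a contradiction. Transversality to $\mathcal B$ follows by duality.

Finally, let $x$ be an eigenvector for $\mu$, and let $W$ be spanned by $\operatorname{codim}\mathcal N-1$ other eigenvectors. Transversality to $\mathcal N$ gives $c\in\mathcal N^\perp$ with $cW=0$ and $cx=1$. Since $\iota(S)\ge1$, transversality to $\mathcal B$ gives $\mathcal B+W=\mathcal X$. Hence there is $b\in\mathcal B\cap(x+W)$, and $c(sI-F)^{-1}b=1/(s-\mu)$. ■

## V. The Landscape and Convergence Analysis

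### A. Moving Poles off a Boundary

Call an open set $\Omega\subset\mathbb C$ *admissible* if it is closed under conjugation and every real point of $\overline\Omega$ is a limit of real points of $\Omega$. Discs and half-planes symmetric about the real axis are admissible.

*Theorem 1:* Let the plant be minimal, let Assumption 1 hold, and let $\Omega$ be admissible. If the spectrum of $F(K)$ lies in $\overline\Omega$, then every neighborhood of $K$ contains a controller whose closed-loop spectrum lies in $\Omega$.

*Proof:* We prove the statement for all minimal systems of positive index, by induction on $\dim\mathcal X$.

Fix an open neighborhood of the zero feedback, and consider the feedbacks in it that keep the spectrum in $\overline\Omega$. For each of them, let $U$ and $V$ be the real spectral subspaces for the eigenvalues on $\partial\Omega$ and in $\Omega$. Choose one that minimizes $\dim U$ and, subject to that, minimizes $\dim(\mathcal N\cap U)$. Absorb it into $F$. We assume $U\ne0$ and derive a contradiction in three steps.

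*Step 1.* We claim that

$$
\dim\Pi\mathcal B>\dim(\mathcal N\cap U).
\tag{8}
$$

Suppose not. Controllability gives $\Pi\mathcal B\ne0$, so $\mathcal N\cap U\neq0$. The system $S'=(F_V,\ \mathcal B\cap V,\ (I-\Pi)\mathcal N)$ on $V$ has index

$$
\iota(S')=\iota(S)-\dim\Pi\mathcal B+\dim(\mathcal N\cap U)\ge1 .
$$

A feedback $\Delta'$ of $S'$ gives a feedback $\Delta'(I-\Pi)$ of $S$ that leaves $U$, $V$ and $F_U$ unchanged. If it is small, it preserves our extremal choice. By Lemmas 1 and 3, we may therefore assume that $S'_{\min}$ is in general position. We obtain an eigenvalue $\mu$ of $F_V$ and complex vectors $b\in\mathcal B\cap V$ and $c\in(\mathcal N+U)^\perp$ with

$$
c(sI-F)^{-1}b=1/(s-\mu).
$$

Any feedback with range in $\mathcal B\cap V$ keeps $V$ invariant and leaves $F_{\mathcal X/V}$ unchanged. If it is small, it fixes the boundary eigenvalues and keeps the others in $\Omega$. By the extremal choice, it cannot lower $\dim(\mathcal N\cap U)$.

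Lemma 2, with $\mathcal B_0=\mathcal B\cap V$, now shows that $(F_U-\mu I)^{-1}$ preserves $\mathcal N\cap U$. This nonzero subspace is then $F$-invariant, contrary to observability. This proves (8).

*Step 2.* We claim that there is no real invariant subspace $U'$ with $0\ne U'\subsetneq U$. Suppose there is one. Then

$$
\Pi\mathcal B\cap U'\ne0\qquad\text{or}\qquad(\mathcal N\cap U)+U'\ne U,
\tag{9}
$$

because otherwise $\dim\Pi\mathcal B\le\dim U-\dim U'\le\dim(\mathcal N\cap U)$, contrary to (8).

In the first case of (9), put $W=U'\oplus V$, so that $\mathcal B\cap W\not\subset V$. By Lemma 1(a), one of $S|W$ and $S/W$ has positive index.

- If $\iota(S|W)\ge1$, note that $S|W$ is observable and that its reachable subspace is not contained in $V$. Its minimal part therefore has an eigenvalue on $\partial\Omega$.
- If $\iota(S/W)\ge1$, its minimal part is nonzero and has all its eigenvalues on $\partial\Omega$.

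In the second case of (9), we have $U\not\subset\mathcal N+U'$. One of $S/U'$ and $S|U'$ has positive index.

- If $\iota(S/U')\ge1$, note that $S/U'$ is controllable and that its unobservable subspace does not contain $U/U'$. Its minimal part therefore has an eigenvalue on $\partial\Omega$.
- If $\iota(S|U')\ge1$, its minimal part is nonzero and has all its eigenvalues on $\partial\Omega$.

Each alternative gives a smaller minimal system of positive index, with spectrum in $\overline\Omega$ and at least one eigenvalue on $\partial\Omega$. By induction, an arbitrarily small feedback moves its spectrum into $\Omega$. The lift in Lemma 1(c) changes no other eigenvalue. It thus lowers $\dim U$, a contradiction.

*Step 3.* By Step 2, $U$ belongs either to one simple real eigenvalue $\lambda$ or to one simple nonreal pair $\lambda,\bar\lambda$. Let $x$ and $y$ be right and left eigenvectors for $\lambda$, with $yx=1$. The derivative of $\lambda$ along the real feedback $bc$ is $(yb)(cx)$. By minimality, neither factor vanishes identically.

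If $\lambda$ is real, small feedbacks therefore move it to any nearby real number. If $\lambda$ is nonreal, then $\dim U=2$, and (8) gives $\Pi\mathcal B=U$ or $\mathcal N\cap U=0$. Accordingly, $yb$ or $cx$ takes every complex value as $b$ or $c$ ranges over real vectors. Small feedbacks then move $\lambda$ to any nearby complex number.

In both cases, admissibility lets us move $\lambda$ into $\Omega$ while the spectrum of $F_V$ stays there. This contradicts the minimality of $\dim U$. When $\dim\mathcal X=1$, Step 2 is vacuous, so the argument also starts the induction. ■

*Remark 2:* With $\Omega$ a half-plane, Theorem 1 shows that the closed-loop spectral abscissa of a minimal continuous-time plant has no local minimizer under Assumption 1. With $q=0$ and $K=0$, it gives a low-gain theorem. A minimal plant with $m+p>n$ and all poles in the closed stability region can be stabilized by arbitrarily small static output feedback, whatever its Jordan structure.

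### B. The Landscape of the Spectral Radius

*Theorem 2:* Under Assumption 1, the following hold for every plant.

(a) Every local minimizer $K$ of $\rho$ satisfies $\rho(K)=\rho_*$ and is therefore global.

(b) For every $K_0$ and every $r>\rho_*$, there is a continuous path from $K_0$ to a controller with $\rho<r$ along which $\rho$ is nonincreasing.

*Proof:* The function $\rho$ is the maximum of $\rho_*$ and the spectral radius of the minimal part. By Lemma 1, it suffices to treat a minimal system of positive index, with $\rho_*=0$. Part (a) is then Theorem 1 with $\Omega=\{|s|<\rho(K)\}$.

For (b), call an eigenvalue *good* if it is simple, real and of modulus less than $r$. Let $N=\dim\mathcal X$. From any controller $K$ with $\rho(K)\ge r$, we construct a nonincreasing path that ends with $\rho<r$ or with more good eigenvalues. At most $N$ such paths are needed.

First, the set of controllers in general position with $\rho<\rho(K)$ is semialgebraic. By (a) and Lemma 3, it has $K$ in its closure. The curve selection lemma [16] gives a continuous semialgebraic arc that starts at $K$ and otherwise lies in this set. Along an initial piece of the arc, the semialgebraic function $\rho$ is monotone, hence decreasing. Follow a piece short enough that all good eigenvalues stay good. If now $\rho<r$, we are done.

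Otherwise, we assign a group of poles in the manner of [11], [12]. Put $v=\operatorname{codim}\mathcal N$ and $v'=N+1-v$. There is a set of $v$ or $v'$ eigenvalues that is closed under conjugation and has a member that is not good:

- If all eigenvalues are real, every size is available.
- If none is real, then $N$ is even, so one of $v,v'$ is even.
- If both kinds occur, every size from $2$ to $N$ is available with a nonreal pair included, and $\max(v,v')\ge2$.

Since the index is positive,

$$
\operatorname{codim}\mathcal B<v\le\operatorname{codim}\mathcal N,\qquad \dim\mathcal N<v'\le\dim\mathcal B .
$$

Passing to the dual if the size is $v'$, we obtain a real invariant subspace $W$ for these eigenvalues with $\operatorname{codim}\mathcal B<\dim W\le\operatorname{codim}\mathcal N$.

General position gives $\mathcal N\cap W=0$. It also gives $\dim(\mathcal B\cap W')<\dim(\mathcal B\cap W)$ for every invariant $W'\subsetneq W$. There are finitely many such $W'$, so some real $b\in\mathcal B\cap W$ lies in none of them. Thus $S|W$ admits full state feedback through the controllable input $b$. The gains of this feedback are in affine bijection with the monic real polynomials of degree $\dim W$.

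Move each nonreal pair of eigenvalues of $F_W$ along its circle about the origin to the real axis. Then shrink the eigenvalues of $F_W$ toward zero until they lie in $(-r,r)$ and differ from each other and from all remaining eigenvalues. No modulus increases. Lemma 1(c) lifts this motion to a path of controllers, and the number of good eigenvalues has increased. ■

### C. Convergence on the Exploding Cost

*Lemma 4:* Let the plant be detectable, and fix $L>0$ and $\theta\in(0,1)$. There are $c_0>0$ and $T_0$ such that the following hold for $T\ge T_0$ and $\|K\|,\|K'\|\le L+1$.

(a) If $z_T(K)<c_0T$, then $\rho(K)<1$.

(b) If $\rho(K)\le\theta^{3/4}$, then $z_T(K)<c_0T$.

(c) If $\rho(K')\le\theta\rho(K)$, then $z_T(K')<c_0T$ or $z_T(K')\le\theta^{T/4}z_T(K)$.

*Proof:* By detectability, $\hat Cx\ne0$ for every unit eigenvector $x$ of $F(K)$ whose eigenvalue has modulus at least one. By compactness, $\|\hat Cx\|$ has a uniform positive lower bound. Since $\Xi$ spans, there is $c_0>0$ with

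$$
z_T(K)\ge c_0\sum_{t=0}^T\rho(K)^{2t}\qquad\text{whenever }\rho(K)\ge1 .
\tag{10}
$$

This proves (a). For each $\epsilon>0$, Schur triangularization and diagonal scaling give, uniformly on the ball,

$$
z_T(K)\le C_\epsilon\sum_{t=0}^T(\rho(K)+\epsilon)^{2t}.
\tag{11}
$$

Thus $z_T$ is bounded independently of $T$ where $\rho\le\theta^{3/4}$. This proves (b), and it proves (c) when $\rho(K)\le\theta^{-1/4}$.

If $\rho(K)>\theta^{-1/4}$, take $\epsilon=\theta^{1/2}-\theta$, so that $\rho(K')+\epsilon\le\theta^{1/2}\rho(K)$. Then

$$
z_T(K')\le C_\epsilon(T+1)\max\{1,\theta\rho(K)^2\}^T\le C_\epsilon(T+1)\,\theta^{T/2}\rho(K)^{2T}.
$$

Together with (10), this gives (c) for large $T$. ■

*Theorem 3:* Let the plant be stabilizable and detectable, let Assumption 1 hold, and let $K_0$ be arbitrary. There is $L_0$ such that, for all $L\ge L_0$, $\delta\in(0,1]$ and $M\ge1$, there are finite $T_0$ and $N_0$ with the following property. For every $T\ge T_0$, the record of Algorithm 1 is stabilizing at all iterations from some random iteration $\tau$ on, and $\mathbb E\tau\le N_0$.

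*Proof:* Fix $r\in(\rho_*,1)$. If $\rho(K_0)\le r$, Lemma 4(a),(b) with $\theta=r$ and $L_0=\|K_0\|+1$ gives $\tau=0$. Otherwise, take the path of Theorem 2(b) and stop it when $\rho=r$. Let $L_0$ exceed the largest norm on this path by one. We make two constructions that do not depend on $T$.

First, Theorem 2(a) shows that every point of the compact set $\{\|K\|\le L,\ \rho(K)\ge r\}$ has a point of smaller spectral radius within distance $\delta/2$. Continuity and a finite cover give $\theta\in[r,1)$ and $p_1>0$ such that an agent $K'$ drawn around any $K$ in this set satisfies

$$
\mathbb P\big(\rho(K')\le\theta\rho(K)\big)\ge p_1 .
\tag{12}
$$

Second, choose successive points $P_0=K_0,P_1,\dots,P_\ell$ of the path, less than $\delta/3$ apart and ending at its endpoint. For $i=\ell,\dots,1$ in turn, choose $P_i'$ within $\delta/6$ of $P_i$ with $\rho(P_i')<\rho(P_i)$. For $i<\ell$, choose it so close to $P_i$ that also $\rho(P_i')>\rho(P_{i+1}')$.

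Put $\mathcal O_0=\{K_0\}$. After increasing $\theta<1$ if necessary, there are closed balls $\mathcal O_i$ around $P_i'$, of radius at most $\delta/6$, with

$$
\max_{\mathcal O_{i+1}}\rho\le\theta\min_{\mathcal O_i}\rho\quad(0\le i<\ell),\qquad \max_{\mathcal O_\ell}\rho\le r .
\tag{13}
$$

Points of consecutive sets $\mathcal O_i$ are within distance $\delta$, and all have norm at most $L_0$.

Apply Lemma 4 with this $\theta$, enlarging $T_0$ so that $c_0T_0\ge1$. Let $\tau$ be the first iteration at which a cost below $c_0T$ is observed. By Lemma 4(a), the record is stabilizing from then on. By Lemma 4(b), all earlier anchors have $\rho>r$.

A *run* starts at $K_0$ and ends at a restart or at $\tau$. By (12) and Lemma 4(c), each iteration has conditional probability at least $p_1$ of ending the run or multiplying the anchor's cost by at most $\theta^{T/4}$. The initial cost is at most $e^{aT}$ for some $a>0$ independent of $T$, and costs before $\tau$ are at least one. The expected length of a run is therefore at most $N_1/p_1$, where $N_1=1+4a/|\log\theta|$.

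Suppose that all $M$ agents fall in $\mathcal O_i$ at the $i$th iteration of a run, for each $i\le\ell$ until the run ends. By (13) and Lemma 4(b),(c), the run then ends at $\tau$. This event has probability at least some $p_2>0$ independent of $T$. The runs are independent and identically distributed, so Wald's identity gives $\mathbb E\tau\le N_1/(p_1p_2)$. ■

*Remark 3:* The constants in Theorem 3 come from compactness and depend on the plant, the weights and the search parameters. The theorem gives no polynomial bound in the dimension. It asserts stability, not optimality of the quadratic cost.

## VI. Counterexamples

We first show that Theorem 1 cannot be obtained from openness of the pole placement map. We then show that Assumption 1 is sharp.

### A. The Pole Placement Map Need Not Be Open

Consider the minimal plant

$$
x_1^+=x_2,\qquad x_2^+=u_1,\qquad x_3^+=x_4,\qquad x_4^+=u_2,
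$$

with outputs $x_1,x_3,x_4$. Here $m+p=5>4=n$. Write a static feedback as $u_1=-k_1x_1+k_2x_3+k_3x_4$ and $u_2=-k_4x_1-k_5x_3-k_6x_4$. The characteristic polynomial is

$$
(s^2+k_1)(s^2+k_6s+k_5)+k_4(k_2+k_3s).
$$

It equals $s^4$ when $k_2=k_3=1$ and the other gains vanish. To obtain $s^4-\epsilon s$ nearby, one needs $k_6=0$, $k_5=-k_1$ and $k_4=k_1^2/k_2$. This forces $-\epsilon=k_1^2k_3/k_2\ge0$. Hence no $\epsilon>0$ is attainable near this gain.

### B. Unstable Local Minima Below the Threshold

The construction uses the sensitivity of a multiple root, which is the mechanism behind the local minimizers in [8], [9].

*Theorem 4:* Let $n\ge3$, $m,p\ge1$ and $q\ge0$ satisfy $m+p+q\le n$. There is a minimal plant of these dimensions that has a stabilizing controller of order $q$, while $\rho$ has a local minimizer, not necessarily strict, of value $2$.

*Proof:* Transposition exchanges $m$ and $p$, so assume $p\le m$. Put $\nu=n-p+1$. Then $\nu\ge m+q+1$ and $\nu\ge3$. Write $\sigma=s-2$.

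The plant has two blocks. The first is an observable $\nu$-state realization of

$$
y_1=\sigma^{-\nu}\sum_{i=1}^m b_i(s)u_i .
$$

The real polynomials $b_i$, chosen below, will be linearly independent, of degree less than $\nu$, and not all zero at $s=2$. The second block consists of $p-1$ measured states $x_j^+=\lambda_jx_j+u_1$, with distinct $\lambda_j\in(-1,1)$. This plant is minimal, and its input and output matrices have ranks $m$ and $p$.

Write $K=(v,w)$, where $v\in\mathbb R^{m+q}$ is the column that multiplies $y_1$. Our candidate $K^\circ=(0,w^\circ)$ will ignore all outputs and have controller poles of modulus less than $2$. Thus $\rho(K^\circ)=2$.

*A test for local minimality.* Let $k_i(s;v,w)$ be the transfer function from $y_1$ to $u_i$ through the controller and the second block. It is linear in $v$. For $K$ near $K^\circ$, the closed-loop poles near $2$ are the zeros of $\sigma^\nu+h$, where $h=-\sum_ib_ik_i$ is analytic near $\sigma=0$.

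Let $H(v)$ be the Taylor polynomial of $h(\cdot\,;v,w^\circ)$ of degree less than $\nu$ in $\sigma$. Weierstrass preparation gives $\sigma^\nu+h=PE$, where $P=\sigma^\nu+c_1\sigma^{\nu-1}+\dots+c_\nu$, and $(P,E)=(\sigma^\nu,1)$ when $v=0$. Comparing terms of first order in $v$, we find

$$
P-\sigma^\nu=H(v)+o(\|v\|)\qquad\text{as }K\to K^\circ .
\tag{14}
$$

Suppose $\rho(K)<2$. Then $v\ne0$, and the roots of $P$ satisfy $|\sigma_j|^2\le-4\operatorname{Re}\sigma_j$. Summing gives $\sum_j|\sigma_j|^2\le4c_1=O(\|v\|)$. Hence $c_j=o(\|v\|)$ for $j\ge3$.

Moreover, $2c_2=c_1^2-\sum_j\sigma_j^2$. All the real parts are nonpositive, so $\sum_j\sigma_j^2\le\sum_j(\operatorname{Re}\sigma_j)^2\le c_1^2$. It follows that $0\le2c_2\le c_1^2+4c_1$.

If such controllers accumulate at $K^\circ$, divide (14) by $\|v\|$ and pass to a subsequence. We obtain a unit vector $v$ for which $H(v)$ lies in the cone

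$$
\mathcal T=\{c_1\sigma^{\nu-1}+c_2\sigma^{\nu-2}:\ 0\le c_2\le2c_1\}.
\tag{15}
$$

Therefore $K^\circ$ is a local minimizer if $H(v)\notin\mathcal T$ for all $v\ne0$.

*The case $q=0$.* Take $K^\circ=0$, so that $H(v)=-\sum_iv_ib_i$. Among polynomials $\sum_{j=1}^\nu c_j\sigma^{\nu-j}$, the hyperplane $2^\nu c_1=2\nu c_\nu$ contains $b_1=s^\nu-\sigma^\nu$. Since $m\le\nu-1$, we can extend $b_1$ to $m$ independent polynomials in this hyperplane. Note that $b_1(2)\ne0$.

Since $\nu\ge3$, the hyperplane meets $\mathcal T$ only at zero. Hence $K^\circ$ is a local minimizer. The feedback $u_1=-y_1$, with the other inputs zero, places all poles of the first block at zero and stabilizes the plant.

*The case $q\ge1$.* The polynomial $s^q(s^\nu-\sigma^\nu)$ has degree $\nu+q-1$ and a real root, so it has real factors of every degree. Write it as $bf$, with $\deg b=\nu-m$ and $\deg f=m+q-1$. Then $b(2)\ne0$. Set $b_i=\sigma^{i-1}b$.

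We can write $f=\sum_i\sigma^{i-1}f_i$ with $\deg f_i\le q$. The controller $u_i=-(f_i/s^q)y_1$ has a realization of order $q$. Together with the first block, it has characteristic polynomial $\sigma^\nu s^q+bf=s^{\nu+q}$. It therefore stabilizes the plant.

For $K^\circ$, let the controller state feed only $u_1$, through an observable pair with characteristic polynomial $(s-\mu)^q$. Choose $\mu\in(0,2)$ so close to $2$ that

$$
\frac{b'(2)}{b(2)}-\frac q{2-\mu}<0 .
\tag{16}
$$

Then $h(s;v,w^\circ)=b(s)e_v(s)/(s-\mu)^q$, where $v\mapsto e_v$ is a linear bijection onto the polynomials of degree at most $m+q-1\le\nu-2$.

If $v\ne0$ and $H(v)\in\mathcal T$, then $e_v$ must be a nonzero multiple of $\sigma^{\nu-2}$. The coefficients of $H(v)$ then satisfy $c_2\ne0$, and $c_1/c_2$ equals the negative number in (16). This contradicts (15), so $K^\circ$ is a local minimizer. ■

## VII. Conclusion

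We have shown that, for $n\ge3$, the closed-loop spectral radius is free of spurious local minima for all plants of given dimensions exactly when $m+p+q>n$. The same condition provides nonincreasing paths from every controller. For stabilizable and detectable plants, it lets a derivative-free search with a large enough restart radius reach stability by comparing sufficiently long rollouts. Explicit bounds on the horizon and on the number of evaluations remain open, as does the question of whether restarts are necessary.
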